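# The J-Measure Bounds the Loss of Acyclic Join Dependencies after Outliers Are Removed

Claude

*Autonomous unpublished manuscript*

**Abstract.** The loss of an acyclic schema on a relation can be measured by counting spurious tuples, or by Lee's information-theoretic $\mathcal J$-measure. A small $\mathcal J$-measure does not bound the number of spurious tuples, and earlier work therefore assumed a random relation. We show that when $\mathcal J$ is small, the obstruction is a small set of outliers. For every acyclic schema and every relation with $N$ tuples, one can remove tuples so that the removed tuples and the spurious tuples of the remainder number at most $25\mathcal JN$ in total, where $\mathcal J$ is in bits. This is optimal up to the constant. We then prove a sharp threshold at one bit. If $\mathcal J\le1-\eta$, then a constant fraction of the relation has bounded loss, with constants that depend only on $\eta>0$. At $\mathcal J=1$, no such guarantee holds uniformly over schemas. For arbitrary $\mathcal J$, we bound the average log-loss over a partition of the relation whose entropy is bounded independently of $N$.

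## 1 Introduction

An acyclic schema lets a database replace one wide table by several narrow ones that can be stored and queried efficiently [2]. A schema that is discovered from data rarely fits that data exactly. Joining the narrow tables then returns *spurious tuples*, which were absent from the original relation $R$. Their number divided by $N=|R|$ is the *loss* $\rho$.

The discovery algorithm of Kenig et al. [7] controls a different quantity, the *$\mathcal J$-measure*. Lee [10] proved that $\mathcal J=0$ exactly when $\rho=0$. Kenig and Weinberger [9] asked what a positive value of $\mathcal J$ says about $\rho$. They expressed $\mathcal J$ as a KL-divergence and deduced that $\mathcal J\le\log(1+\rho)$. A guarantee for schema discovery requires the opposite direction, and here they noted that no deterministic bound holds. They proved an approximate converse for a multivalued dependency (MVD) on a sufficiently large, uniformly random relation. This leaves open what a small $\mathcal J$-measure guarantees about the relation one actually has.

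We answer this question by allowing some tuples to be set aside as *outliers*. Our first result is that every relation $R$ has, for every acyclic schema, a subrelation $R'$ with

$$|R\setminus R'|+\#\{\text{spurious tuples of }R'\}\le25\,\mathcal J N. \tag{1}$$

The constant does not depend on the number of bags, the shape of the join tree, the domains, or $N$. The subrelation can be found with a polynomial number of real arithmetic operations. Equivalently, $R$ can be made to satisfy the join dependency by at most $25\mathcal JN$ insertions and deletions. It follows that once both measures may discard tuples at unit cost, $\mathcal J$ and $\rho$ agree up to universal constant factors.

The bound (1) is informative for $\mathcal J<1/25$, so we next determine how far schema-independent guarantees extend. The answer is exactly one bit. If $\mathcal J\le1-\eta$, then some subrelation contains a $1/\kappa$ fraction of $R$ and has loss at most $\kappa$, where $\kappa$ depends only on $\eta>0$. In contrast, there are schemas and relations with $\mathcal J=1$ in which every subrelation of non-negligible size has arbitrarily large loss. The same construction shows that the constant in (1) cannot be less than $1$.

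For larger $\mathcal J$ we give a guarantee that depends on the number of bags. Every relation can be partitioned so that $\log(1+\rho)\le\mathcal J+\beta$ holds on average over the parts, for any given $\beta\in(0,1]$. The entropy of the partition is bounded in terms of $\mathcal J$, $\beta$ and the number of bags.

The closest deterministic result we know is due to Ellis, Friedgut, Kindler and Yehudayoff [5]. In proving stability of the Loomis–Whitney inequality, they approximate a set with nearly independent coordinates by a Cartesian product. For $m$ pairwise disjoint bags, their argument gives (1) with a factor $O(m^2)$ in place of $25$. Kenig and Suciu [8, Section 8] raised the question of connecting information measures to repairs, and Salimi et al. [11] studied repairs of MVDs by insertions and deletions. The distribution underlying $\mathcal J$ also appears in recent output-sensitive join bounds [12].

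The main difficulty is that errors made in trimming individual bags accumulate along the join tree. We control all bags at once through a martingale, the conditional characteristic function of a tuple's log-probability. This is in the spirit of the decomposition of additive functionals of elliptic Markov chains into gradients and small terms [4]. Here the process is indexed by a tree, and no ellipticity or mixing is available.

Our contributions are thus: (1) a deterministic linear bound on outliers and spurious tuples that is uniform over all acyclic schemas, (2) a sharp threshold at $\mathcal J=1$ for schema-independent guarantees, and (3) a partition theorem for all values of $\mathcal J$.

## 2 Background

Our notation largely follows [9]. All domains are finite, and $[n]=\{1,\dots,n\}$. We write $\log$ for the base-2 logarithm, and measure entropy and KL-divergence in bits.

### 2.1 Data Dependencies

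A schema $\mathbf S=\{\Omega_1,\dots,\Omega_m\}$ is *acyclic* if its bags $\Omega_j$ can be placed on the nodes of a *join tree* $\mathcal T$, in which the nodes containing any given attribute are connected. We root $\mathcal T$ at node $1$ and number parents before their children. The *separator* $\Delta_j$ is the intersection of $\Omega_j$ with its parent bag, and $\Delta_1=\emptyset$. For a tuple $x$, we abbreviate the projection $x[\Omega_j]$ to $x_j$.

For a nonempty relation $R$ with $N$ tuples, let

$$\operatorname{cl}(R)=R[\Omega_1]\bowtie\cdots\bowtie R[\Omega_m],\qquad \rho(R)=\frac{|\operatorname{cl}(R)\setminus R|}{N}.$$

A relation $L$ is *lossless* if $\operatorname{cl}(L)=L$. Every join of relations over $\Omega_1,\dots,\Omega_m$ is lossless, including the empty relation.

### 2.2 Information Theory

For a distribution $Q$ on tuples, let $B_j$ be the support of its marginal on $\Omega_j$. Put $q_j(t)=Q(t\mid t[\Delta_j])$ for $t\in B_j$, and $q_j(t)=0$ otherwise. We say that $Q$ *models* $\mathcal T$, written $Q\models\mathcal T$, if

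$$Q(x)=\prod_{j=1}^m q_j(x_j).$$

It is standard that this holds whenever $Q$ is a product of nonnegative functions of the bags.

Throughout, $P$ is the uniform distribution on $R$. We write $P_{\mathcal T}$ for the unique distribution that models $\mathcal T$ and has the same bag marginals as $P$. With entropies taken under $P$,

$$\mathcal J=\mathcal J(R)=\sum_{j=1}^mH(\Omega_j)-\sum_{j=2}^mH(\Delta_j)-\log N .$$

**Theorem 2.1** ([10]; [9, Theorem 3.2 and Lemma 4.1]). *A nonempty relation is lossless if and only if $\mathcal J=0$. Moreover,*

$$\mathcal J=D_{KL}(P\|P_{\mathcal T})=\min_{Q\models\mathcal T}D_{KL}(P\|Q)\le\log(1+\rho(R)).$$

We also use the squared Hellinger distance and its standard upper bound:

$$\operatorname{He}(P,Q)=\sum_x\big(\sqrt{P(x)}-\sqrt{Q(x)}\big)^2\le\ln2\cdot D_{KL}(P\|Q). \tag{2}$$

### 2.3 Outliers and Repairs

A few tuples can be responsible for a very large loss.

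**Example 2.2.** Let $\mathbf S=\{XA,XB,XC\}$, let $k\ge2$, and let

$$R=\{(0,a,a,a):a\in[k]\}\cup\{(x,1,1,1):x\in[k^2-k]\}.$$

Then $\mathcal J=(2\log k)/k$ tends to $0$, while $1+\rho(R)=k+1-1/k$ is unbounded. Removing a $1/k$ fraction of $R$ makes it lossless.

Each of the two MVDs given by the edges of a join tree has $1+\rho=2-1/k$. Hence $\log(1+\rho)$ is not subadditive over these MVDs, and Proposition 5.1 of [9] does not hold as stated. We do not use that proposition.

**Definition 2.3** (Robust loss). The *robust loss* of $R$ is

$$\rho^*(R)=\min_{R'\subseteq R}\frac{|R\setminus R'|+|\operatorname{cl}(R')\setminus R'|}{N}=\min_{L\text{ lossless}}\frac{|R\triangle L|}{N}.$$

The two minima are equal: take $L=\operatorname{cl}(R')$ in one direction and $R'=R\cap L$ in the other. The choice $L=\emptyset$ shows that $\rho^*\le1$.

Some spurious tuples must be tolerated. For the schema $\{A,B\}$, the relation $\{(a,b)\in[n]^2:a\ne b\}$ has $\mathcal J\to0$, but its lossless subrelations have at most $n^2/4$ tuples.

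## 3 Characterizing Tuple Probabilities with Local Phases

In this section we fix $R$, a distribution $Q\models\mathcal T$, and a parameter $\theta\in(0,1]$. Let $X\sim Q$, and let $\mathcal F_k$ be the $\sigma$-field generated by $X_1,\dots,X_k$. Expectations without a subscript are over $X$.

A *weight* is a function $G(x)=\prod_jG_j(x_j)$, where each $G_j$ takes values in $[0,1]$ and vanishes outside $B_j$. Weights can be rounded to lossless relations.

**Lemma 3.1.** *For every weight $G$ and every real function $w$ on tuples, there is a lossless $L$ with $\sum_{x\in L}w(x)\ge\sum_xw(x)G(x)$.*

*Proof.* Put each $t\in B_j$ in $L_j$ independently with probability $G_j(t)$. The join of the $L_j$ contains $x$ with probability $G(x)$, so the claim holds in expectation. ∎

On the support of $Q$, define $Y(x)=\ln\frac1{NQ(x)}$. Every function $g$ on this support satisfies

$$\sum_xg(x)=N\,\mathbb E[e^Yg]. \tag{3}$$

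Thus the size of a join is an exponential moment of $Y$. We will control this moment using only a bounded *penalty*. Let $\varphi(y)=1-\cos(\min\{|y|,\pi\})$, and define

$$\Phi(x)=\begin{cases}\varphi(\theta Y(x)),&x\in R,\\2,&x\notin R,\end{cases}\qquad\Phi_k=\mathbb E[\Phi\mid\mathcal F_k],\qquad\varepsilon=\Phi_0=\mathbb E\Phi .$$

Doob's maximal inequality for nonnegative martingales gives, for $\sigma>0$,

$$\Pr\big[\max_{0\le k\le m}\Phi_k\ge\sigma\big]\le\varepsilon/\sigma. \tag{4}$$

Let $M_k(\omega)=\mathbb E[e^{\mathrm i\omega Y}\mid\mathcal F_k]$ and $M_k=M_k(\theta)$. For $0\le\omega\le\theta$ we have $1-\cos(\omega Y)\le\Phi$, and therefore

$$\operatorname{Re}M_k(\omega)\ge1-\Phi_k. \tag{5}$$

We next factor $M_k$. For each $s\in B_j[\Delta_j]$, define from the leaves upward

$$z_{j,s}(\omega)=\sum_{t\in B_j:\ t[\Delta_j]=s}q_j(t)^{1-\mathrm i\omega}\prod_cz_{c,t[\Delta_c]}(\omega). \tag{6}$$

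Here and below, $c$ ranges over the children of $j$. The function $z_{j,s}$ is the characteristic function, given $X[\Delta_j]=s$, of the sum of $-\ln q_l(X_l)$ over the subtree of $j$.

Let $\partial_k$ be the set of nodes $j>k$ whose parent is at most $k$, with $\partial_0=\{1\}$. The subtrees rooted at these nodes are independent given $\mathcal F_k$, so

$$M_k(\omega)=N^{-\mathrm i\omega}\prod_{j\le k}q_j(X_j)^{-\mathrm i\omega}\prod_{j\in\partial_k}z_{j,X[\Delta_j]}(\omega). \tag{7}$$

For $t\in B_j$, define the *local ratio*

$$r_j(t)=\frac{q_j(t)^{-\mathrm i\theta}\prod_cz_{c,t[\Delta_c]}(\theta)}{z_{j,t[\Delta_j]}(\theta)},$$

with $r_j(t)=1$ if the denominator is zero. We write $r_j$ for $r_j(X_j)$, and likewise for other functions of a bag. By (6) and (7),

$$\mathbb E[r_j\mid\mathcal F_{j-1}]=1,\qquad\text{and}\qquad M_j=M_{j-1}r_j\ \text{ whenever }M_{j-1}\ne0. \tag{8}$$

The *local phases* are $\alpha_j(t)=\operatorname{Arg}r_j(t)\in(-\pi,\pi]$, where $\operatorname{Arg}0=0$. We also put $\alpha_0=\operatorname{Arg}M_0$. Phases ordinarily determine $\theta Y$ only modulo $2\pi$. The next lemma shows that they determine it exactly on a large lossless relation.

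**Lemma 3.2.** *If $\varepsilon<1$, there are sets $K_j\subseteq B_j$ whose join $K$ has the following properties.*

1. *Every $x\in K$ satisfies $\theta Y(x)=\alpha_0+\sum_{j=1}^m\alpha_j(x_j)$.*
2. *$K$ contains every $x$ in the support of $Q$ with $\max_k\Phi_k(x)<1$.*

*Proof.* If $z_{j,s}$ has no zero on $[0,\theta]$, let $a_{j,s}$ be the value at $\theta$ of its continuous argument, starting from argument $0$ at $\omega=0$. Otherwise let $a_{j,s}=0$. Define

$$\xi_j(t)=-\theta\ln q_j(t)+\sum_ca_{c,t[\Delta_c]}-a_{j,t[\Delta_j]},\qquad K_j=\{t\in B_j:\xi_j(t)=\alpha_j(t)\}.$$

The sum over the tree telescopes to

$$\sum_j\xi_j(x_j)=\theta Y(x)+\theta\ln N-a_{1,\emptyset}.$$

By (5), $M_0(\omega)=N^{-\mathrm i\omega}z_{1,\emptyset}(\omega)$ stays in the open right half-plane for $\omega\in[0,\theta]$. Hence $a_{1,\emptyset}-\theta\ln N=\alpha_0$, which proves the first property.

Now suppose that $\max_k\Phi_k(x)<1$. At this $x$, every $M_k(\omega)$ stays in the open right half-plane. No factor in (7) vanishes, and their continuous arguments at $\theta$ add up to $\operatorname{Arg}M_k\in(-\pi/2,\pi/2)$. Subtracting the identities for $k=j$ and $k=j-1$ gives

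$$\xi_j(x_j)=\operatorname{Arg}M_j-\operatorname{Arg}M_{j-1}\in(-\pi,\pi).$$

By (8), this number is an argument of $r_j(x_j)$, so it equals $\alpha_j(x_j)$. ∎

The lemma reduces a global size bound to conditions on single bags. Suppose that $\varepsilon<1$, and that functions $g_j:B_j\to[0,1]$ satisfy

$$\mathbb E[g_je^{\alpha_j/\theta}\mid\mathcal F_{j-1}]\le1\qquad(j\in[m]). \tag{9}$$

Then $G=\mathbf 1_K\prod_jg_j$ is a weight. By (3), Lemma 3.2 and successive conditioning,

$$\sum_xG(x)\le Ne^{\alpha_0/\theta}\,\mathbb E\prod_jg_je^{\alpha_j/\theta}\le Ne^{\alpha_0/\theta}. \tag{10}$$

It remains to satisfy (9) while keeping much of $R$. Sections 4 and 5 do this in two different ways.

## 4 Spurious Tuples: A Deterministic Upper Bound

**Theorem 4.1** (Linear bound on the robust loss). *Let $\mathbf S$ be an acyclic schema with join tree $\mathcal T$, and let $R$ be a nonempty relation. Then $\rho^*(R)\le36\operatorname{He}(P,Q)$ for every $Q\models\mathcal T$. In particular,*

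$$\rho^*(R)\le25\,\mathcal J(R).$$

The second claim follows from the first by taking $Q=P_{\mathcal T}$ in (2), since $36\ln2<25$. Before giving the proof, we record a two-sided consequence. With the convention $\mathcal J(\emptyset)=0$, let

$$\mathcal J^*(R)=\min_{R'\subseteq R}\frac{|R\setminus R'|+|R'|\,\mathcal J(R')}{N},\qquad\operatorname{He}^*(R)=\inf_{Q\models\mathcal T}\operatorname{He}(P,Q).$$

**Corollary 4.2.** *For every acyclic schema and every nonempty relation,*

$$\ln2\cdot\mathcal J^*\le\rho^*\le25\,\mathcal J^*\qquad\text{and}\qquad\tfrac12\operatorname{He}^*\le\rho^*\le36\operatorname{He}^*.$$

*Proof.* The upper bounds follow from Theorem 4.1, applied in the first case to a subrelation attaining $\mathcal J^*$. The first lower bound follows from $\mathcal J(R')\le\log(1+\rho(R'))\le\rho(R')/\ln2$.

For the second, let $L$ attain $\rho^*$. If $L$ is empty, use $\operatorname{He}\le2$. Otherwise the uniform distribution $Q$ on $L$ models $\mathcal T$ by Theorem 2.1, and

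$$\operatorname{He}(P,Q)=2-\frac{2|R\cap L|}{\sqrt{|R||L|}}\le\frac{2|R\triangle L|}{|R|+|L|}\le2\rho^*.\qquad∎$$

The bound in terms of $\mathcal J$ is constructive.

**Proposition 4.3.** *For $N\ge2$, a subrelation satisfying (1) can be computed deterministically with $O(m^2N\log N)$ operations, once the bag and separator projections are indexed. Real arithmetic, comparisons and elementary functions are counted at unit cost.*

The algorithm is given in Appendix A.

### 4.1 Proof of Theorem 4.1

We choose the functions $g_j$ by the following lemma, whose proof is also in Appendix A.

**Lemma 4.4.** *Let $r$ be a finitely supported complex random variable with $\mathbb Er=1$. There is a function $g$ of $r$, with values in $[0,1]$, such that*

$$\mathbb E\big[g\,|r|^2\big]=1\qquad\text{and}\qquad\mathbb E\big[g\,e^{\operatorname{Arg}r}\big]\le1 .$$

Take $\theta=1$ and write $h=\operatorname{He}(P,Q)$. Since $\rho^*\le1$, we may assume that $h<1/36$. With $f(x)=NQ(x)$,

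$$Nh=\sum_{x\in R}\big(\sqrt{f(x)}-1\big)^2+\sum_{x\notin R}f(x).$$

Write $h=h_-+h_+$, where $h_-$ is the contribution of the tuples $x\in R$ with $f(x)\le1$. We have $N\varepsilon=\sum_xf(x)\Phi(x)$, and $f=e^{-Y}$ on the support of $Q$. Lemma C.1(a) therefore gives

$$\varepsilon\le2h_-+\tfrac92h_+<\tfrac18. \tag{11}$$

Apply Lemma 4.4 to the conditional law of $r_j$ given each value of $X[\Delta_j]$. This gives functions $g_j$ that satisfy (9) and $\mathbb E[g_j|r_j|^2\mid\mathcal F_{j-1}]=1$. Let $G=\mathbf 1_K\prod_jg_j$. We proceed in three steps.

*(I) The weight retains most of $Q$.* By (5), $|M_0|\ge1-\varepsilon>0$. If no $M_k$ vanishes, then $\prod_j|r_j|=1/|M_0|$ by (8), because $|M_m|=1$. Otherwise $r_k=0$ at the first $k$ with $M_k=0$. In both cases $|M_0|^2\prod_j|r_j|^2\le1$, so

$$\mathbb E\prod_jg_j\ge|M_0|^2\,\mathbb E\prod_jg_j|r_j|^2=|M_0|^2\ge1-2\varepsilon .$$

Lemma 3.2 and (4) give $\Pr[X\notin K]\le\varepsilon$. Hence

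$$\mathbb E[1-G]\le3\varepsilon. \tag{12}$$

*(II) The total weight is not much larger than $N$.* On the support of $Q$,

$$\sin Y\le\Phi+\mathbf 1_Re^Y-1.$$

This is Lemma C.1(b) on $R$, and it reads $\sin Y\le1$ outside $R$. By (3), $\mathbb E[\mathbf 1_Re^Y]\le1$, and so $\operatorname{Im}M_0\le\varepsilon$. Together with (5), this yields $\alpha_0\le\varepsilon/(1-\varepsilon)$. Using (10) and $e^u\le1/(1-u)$ for $u<1$, we obtain

$$\frac1N\sum_xG(x)\le1+\frac{\varepsilon}{1-2\varepsilon}\le1+\tfrac43\varepsilon. \tag{13}$$

*(III) Rounding.* Since $0\le G\le1$,

$$1-G\le\tfrac{10}9f\,(1-G)+\max\{0,\,1-\tfrac{10}9f\}.$$

The last term vanishes for $f>1$. It is always at most $10(1-\sqrt f)^2$, because

$$10(1-\sqrt f)^2-1+\tfrac{10}9f=\big(3-\tfrac{10}3\sqrt f\big)^2.$$

Summing over $R$ and using (12) gives $\frac1N\sum_{x\in R}(1-G(x))\le\frac{10}3\varepsilon+10h_-$.

Apply Lemma 3.1 with $w=2\cdot\mathbf 1_R-1$. Since $|R\triangle L|=N-\sum_{x\in L}w(x)$, the resulting lossless relation satisfies

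$$\frac{|R\triangle L|}N\le\frac2N\sum_{x\in R}(1-G(x))+\frac1N\sum_xG(x)-1\le8\varepsilon+20h_-\le36h,$$

where we used (13) and then (11). ∎

## 5 Spurious Tuples: A Threshold at One Bit

We now ask only for a constant fraction of $R$ with bounded loss. The next two theorems determine the values of $\mathcal J$ that guarantee this for all acyclic schemas.

**Theorem 5.1** (Below one bit). *There is an absolute constant $C$ with the following property. Let $\eta\in(0,1]$ and $\kappa=\exp(C/\eta^4)$. For every acyclic schema, every nonempty relation $R$ with $\mathcal J(R)\le1-\eta$ has a subrelation $R'$ such that*

$$|R'|\ge|R|/\kappa\qquad\text{and}\qquad1+\rho(R')\le\kappa .$$

**Theorem 5.2** (Sharpness). *Let $\gamma\in(0,1]$ be rational, and let $\delta,\kappa>0$. There are an acyclic schema and a relation $R$ with $\mathcal J(R)=\gamma$ such that every nonempty $R'\subseteq R$ with $\rho(R')\le\kappa$ satisfies*

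$$|R'|\le(1-\gamma+\delta)\,|R| .$$

Taking $\gamma=1$ shows that Theorem 5.1 fails at one bit for every constant $\kappa$. Taking $\kappa=1$ gives $\rho^*\ge\mathcal J-\delta$. Thus the linear rate in Theorem 4.1 is optimal, and the best constant lies between $1$ and $25$.

The threshold arises as follows. If $\mathcal J<1$, then $P_{\mathcal T}$ puts more than half of its mass on $R$. At a sufficiently low frequency $\theta$, this majority keeps $M_0$ in the right half-plane, whatever the remaining tuples contribute.

### 5.1 Proof of Theorem 5.1

Take $Q=P_{\mathcal T}$ and $\theta=\sqrt\eta/4$. Then $\mathbb E_PY=\mathcal J\ln2$ and $\mathbb E_Pe^{-Y}=Q(R)\le1$. By Lemma C.1(c),

$$2-\varepsilon=\mathbb E_P\big[e^{-Y}(2-\varphi(\theta Y))\big]\ge1+\eta\ln2-2\theta^2\ge1+\eta/2 .$$

Hence $\varepsilon\le1-\eta/2$, and Lemma 3.2 applies. By (4), the event $\mathcal A=\{\max_k\Phi_k<1-\eta/4\}$ has probability at least $\eta/4$. On $\mathcal A$ we have $X\in K$, and $|M_k|\ge\eta/4$ for all $k$ by (5). We also have $\Phi=\Phi_m<1$, so $X\in R$ and $|Y|<\pi/(2\theta)$.

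Let $v_j=\mathbb E[|r_j-1|^2\mid\mathcal F_{j-1}]$, which depends only on $X[\Delta_j]$. Define

$$g_j=\exp\Big(-\frac5{\theta^2}\big(|r_j-1|^2+v_j\big)\Big).$$

To verify (9), put $U=\operatorname{Im}r_j/\theta$. Given $\mathcal F_{j-1}$, this variable has mean zero and second moment at most $v_j/\theta^2$. Lemma C.1(e), the bound $15/\theta\le4/\theta^2$, and Lemma C.1(d) give

$$g_je^{\alpha_j/\theta}\le e^{U-U^2/2}\,e^{-v_j/(2\theta^2)}\le(1+U+U^2/2)\,e^{-v_j/(2\theta^2)}.$$

The conditional expectation of the right side is at most $1$. By (10), the weight $G=\mathbf 1_K\prod_jg_j$ therefore has total at most $bN$, where $b=e^{\pi/(2\theta)}$.

We next bound the weight of $R$ from below. Let $V=\sum_j(|r_j-1|^2+v_j)$. By (8) and the orthogonality of martingale increments,

$$\mathbb E[V\mathbf 1_{\mathcal A}]\le2\sum_j\mathbb E\big[|r_j-1|^2\,\mathbf 1\{|M_{j-1}|\ge\eta/4\}\big]\le\frac{32}{\eta^2}\sum_j\mathbb E|M_j-M_{j-1}|^2\le\frac{32}{\eta^2}.$$

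By Markov's inequality, $\mathcal A\cap\{V\le256/\eta^3\}$ has probability at least $\eta/8$. Restricting (3) to this event gives

$$\sum_{x\in R}G(x)\ge aN,\qquad\text{where}\quad a=\frac{\eta}{8b}\exp\Big(-\frac{1280}{\theta^2\eta^3}\Big).$$

Lemma 3.1 with $w=\mathbf 1_R-a/(2b)$ now provides a lossless $L$ such that

$$|R\cap L|-\frac a{2b}|L|\ge\frac a2N .$$

Let $R'=R\cap L$. Then $|R'|\ge aN/2$ and $|\operatorname{cl}(R')|\le|L|\le(2b/a)|R'|$. Finally, $2/a\le2b/a\le\exp(C/\eta^4)$ for an absolute constant $C$. ∎

### 5.2 Proof of Theorem 5.2

In our construction a tuple marks two leaves of a tree, and exactly one of them carries a nonzero value. The schema forgets which one, and this costs one bit. We arrange that no large subrelation can recover this information from the positions of the marks.

*The schema.* Choose $D$ with $(\log D+2)/D\le\delta/2$, and take the complete binary tree of depth $D$. Every node $w$ has attributes $A_w$ and $C_w$. Its bag consists of $A_w$, $C_w$, and the attributes $C_{w'}$ of its children $w'$. The binary tree is a join tree, and the separator above $w$ is $\{C_w\}$.

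*The relation.* A *placement* consists of two distinct *marked* leaves and a tag in $[2^d]$, where $d$ is the depth of their lowest common ancestor. We call this ancestor the *split node*. There are $4^{D-1}$ placements for each $d\in\{0,\dots,D-1\}$.

A placement sets $C_w$ to the number of marked leaves in the subtree of $w$. It sets $A_w$ to the tag at the split node, and to $0$ at every other unmarked node. We complete it to a tuple by giving one marked leaf, the *heavy* leaf, a value in $[n]$. The other marked leaf, the *light* leaf, gets the value $0$.

Let $R_1$ be the set of these $N_1=2nD4^{D-1}$ tuples. To obtain $R$, add $N_1(1-\gamma)/\gamma$ *padding* tuples, each with a fresh value of $A_{\rm root}$ and zeros elsewhere. We choose $n$ so that this number is an integer, and so large that $(\delta n/2)^2>(1+\kappa)N$. This is possible because $N=N_1/\gamma$ is linear in $n$.

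*The $\mathcal J$-measure.* Define $Q$ as follows. Each padding tuple has probability $1/N$, and each placement has probability $2n/N$. Given a placement, each marked leaf independently takes the value $0$ with probability $1/2$, and a uniform value in $[n]$ otherwise.

The distributions $Q$ and $P$ have the same bag marginals. Placements and padding tuples are described by constraints within single bags:

- The counter of an internal node is the sum of its children's counters, and leaf counters lie in $\{0,1\}$.
- A node carries a tag exactly when both of its children have counter $1$.
- The root has counter $2$, or it has counter $0$ and a padding value.

Thus $Q$ is a product of functions of the bags, and $Q=P_{\mathcal T}$. We have $Q=P/2$ on $R_1$ and $Q=P$ on the padding tuples. It follows that $\mathcal J=N_1/N=\gamma$.

*Subrelations of bounded loss.* Let $R'\subseteq R$ satisfy $\rho(R')\le\kappa$. Call a leaf $u$ *rich* if $A_u$ takes at least $\delta n/2$ nonzero values in $R'$. At most $\delta N_1/2$ tuples of $R'\cap R_1$ have a heavy leaf that is not rich.

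No tuple of $\operatorname{cl}(R')$ has two rich marked leaves. Otherwise we could vary their values independently, and obtain at least $(\delta n/2)^2>(1+\kappa)N$ tuples of $\operatorname{cl}(R')$.

Call a node *hot* if some tuple of $R'$ marks exactly one leaf in its subtree, and that leaf is rich. Call it *cold* otherwise. Consider $x\in R'\cap R_1$ with a rich heavy leaf $u$, light leaf $v$, and split node $w$. The child of $w$ towards $u$ is hot.

We claim that every node $w'\neq w$ on the path from $w$ to $v$ is cold. Suppose that $y\in R'$ witnesses that $w'$ is hot. Then $x$ and $y$ both have $C_{w'}=1$. Replacing the part of $x$ in the subtree of $w'$ by that of $y$ gives a tuple of $\operatorname{cl}(R')$ with two rich marked leaves, which is impossible.

Now draw a uniform tuple from $R_1$. Each pair consisting of a light leaf $v$ and a split depth $d$ occurs in exactly $2^{D-1}n$ tuples. So $v$ and $d$ are independent and uniform.

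Call a node *mixed* if it has one hot child and one cold child. Along the path from the root to $v$, record at each mixed node whether the next step is hot or cold. Let $Z$ be the length of the final run of cold steps in this record. The record is an initial segment of $D$ fair coin flips, so $\Pr[Z\ge k]\le D2^{-k}$ and $\mathbb EZ\le\log D+2$.

If the drawn tuple is in $R'$ and has a rich heavy leaf, then by the claim its split node is one of the $Z$ nodes in this final run. The probability of this is at most $\mathbb EZ/D\le\delta/2$. Altogether $|R'\cap R_1|\le\delta N_1$, and hence $|R'|\le(1-\gamma+\delta)N$. ∎

## 6 Beyond One Bit: Partitioning the Relation

For $j\ge2$, let $\Omega_j^{\downarrow}$ be the union of the bags in the subtree of $j$, and let $\Omega_j^{\uparrow}$ be the union of the other bags. Let $I_j=I(\Omega_j^\downarrow;\Omega_j^\uparrow\mid\Delta_j)$, computed under $P$. This is the $\mathcal J$-measure of the MVD at the edge above $j$. Since $P_{\mathcal T}$ models that MVD, Theorem 2.1 gives $I_j\le\mathcal J$.

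**Theorem 6.1** (Partition bound). *For every acyclic schema with $m$ bags, every nonempty relation $R$ and every $\beta\in(0,1]$, there is a partition of $R$ into parts $R_k$, with relative sizes $p_k=|R_k|/N$, such that*

$$\sum_kp_k\log(1+\rho(R_k))\le\mathcal J+\beta$$

*and*

$$H(p)\le\sum_{j=2}^mI_j+O\Big(m\log\frac{m(\mathcal J+2)}\beta\Big).$$

*The implied constant is absolute.*

The proof is in Appendix B. It groups tuples by rounded logarithms of frequencies, as in the uniformization method of Alon et al. [1]. That method bounds the number of parts by a power of $\log N$, whereas our entropy bound does not involve $N$. The leading term is at most $(m-1)\mathcal J$, and Example B.1 shows that the coefficient $m-1$ is necessary.

## 7 Conclusion

For every acyclic schema, a small $\mathcal J$-measure certifies that all but a few tuples of the relation decompose with few spurious tuples. A constant fraction with bounded loss is guaranteed, independently of the schema, exactly when $\mathcal J$ is bounded below one bit.

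We have not determined the best constant in Theorem 4.1 or the best dependence on $\eta$ in Theorem 5.1. In particular, we leave open whether, for $\mathcal J<1$, removing a $\mathcal J+\delta$ fraction of the tuples always suffices for a loss bounded in terms of $\delta$ alone. This would match Theorem 5.2.

## References

[1] N. Alon, I. Newman, A. Shen, G. Tardos and N. Vereshchagin. Partitioning multi-dimensional sets in a small number of "uniform" parts. *European Journal of Combinatorics* 28, 2007.

[2] C. Beeri, R. Fagin, D. Maier and M. Yannakakis. On the desirability of acyclic database schemes. *Journal of the ACM* 30, 1983.

[3] B. Bercu and A. Touati. Exponential inequalities for self-normalized martingales with applications. *Annals of Applied Probability* 18, 2008.

[4] D. Dolgopyat and O. Sarig. *Local Limit Theorems for Inhomogeneous Markov Chains.* Springer, 2023. arXiv:2109.05560.

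[5] D. Ellis, E. Friedgut, G. Kindler and A. Yehudayoff. Geometric stability via information theory. *Discrete Analysis*, 2016. arXiv:1510.00258.

[6] T. M. Cover and J. A. Thomas. *Elements of Information Theory*, second edition. Wiley, 2006.

[7] B. Kenig, P. Mundra, G. Prasaad, B. Salimi and D. Suciu. Mining approximate acyclic schemes from relations. *SIGMOD*, 2020.

[8] B. Kenig and D. Suciu. Integrity constraints revisited: from exact to approximate implication. arXiv:1812.09987.

[9] B. Kenig and N. Weinberger. Quantifying the loss of acyclic join dependencies. *PODS*, 2023. arXiv:2210.14572.

[10] T. T. Lee. An information-theoretic analysis of relational databases, Parts I and II. *IEEE Transactions on Software Engineering* 13, 1987.

[11] B. Salimi, L. Rodriguez, B. Howe and D. Suciu. Capuchin: causal database repair for algorithmic fairness. arXiv:1902.08283.

[12] H. Zhao, S. Deep, S. Frisk and P. Koutris. Output-sensitive entropic inequalities and algorithms. arXiv:2612.19349.

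## Appendix A: Proofs for Section 4

### A.1 Proof of Lemma 4.4

Write $r=\lambda e^{\mathrm i\alpha}$ with $\lambda=|r|$ and $\alpha=\operatorname{Arg}r$. Define

$$g_0=\begin{cases}1,&\operatorname{Im}r<0,\\0,&\operatorname{Im}r\ge0,\ \operatorname{Re}r\le\frac12,\\(2\operatorname{Re}r-1)/|r|^2,&\operatorname{Im}r\ge0,\ \operatorname{Re}r>\frac12.\end{cases}$$

Since $|r|^2\ge2\operatorname{Re}r-1$, we have $0\le g_0\le1$ and $g_0|r|^2\ge2\operatorname{Re}r-1$. We claim that also

$$g_0\big(|r|^2-e^\alpha\big)\ge2\operatorname{Re}r-2-\operatorname{Im}r. \tag{14}$$

Taking expectations in these two inequalities shows that $Z=\mathbb E[g_0|r|^2]$ satisfies $Z\ge1$ and $Z\ge\mathbb E[g_0e^\alpha]$. Then $g=g_0/Z$ is as required.

We prove (14) in each of the three cases. Put $c=\cos\alpha$ and $s=|\sin\alpha|$.

In the first case, (14) says that $\lambda^2-\lambda(2c+s)+2\ge e^\alpha$. Minimizing over $\lambda$, the left side is at least

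$$2-(c+s/2)^2=1-cs+\tfrac34s^2\ge1-s+\tfrac12s^2\ge e^{-s}\ge e^\alpha,$$

where the last step uses $\alpha\le-s$.

In the second case, the left side of (14) is zero and the right side is negative.

In the third case, $\alpha\in[0,\pi/2)$, and (14) says that $g_0e^\alpha\le1+\lambda s$. Write $1/\lambda=c+d$, so that $g_0=c^2-d^2$. The derivative of $\ln\frac{1+\sin\alpha}{\cos\alpha}$ is $1/\cos\alpha\ge1$, so $e^\alpha\le(1+s)/c$. Hence $g_0e^\alpha\le c(1+s)-d^2$. Also, $\lambda\ge2-1/\lambda=2-c-d$. Therefore

$$1+\lambda s-g_0e^\alpha\ge(1-c)(1+2s)+d^2-sd\ge1-c-s^2/4\ge0,$$

because $s^2\le2(1-c)$. ∎

### A.2 Proof of Proposition 4.3

Take $Q=P_{\mathcal T}$ and $\theta=1$, so that $|B_j|\le N$. The algorithm returns the better of the subrelation constructed below and the empty one. In the analysis we may therefore assume that $h<1/36$.

For a given $\omega$, the recursion (6) takes $O(mN)$ operations. The ratios $r_j$ and the explicit functions $g_j$ of Appendix A.1 can be computed within the same bound.

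To compute the continuous arguments, use a grid on $[0,1]$ with $\lceil2000\,m\ln N\rceil$ equal steps. Replace $a_{j,s}$ by the sum of the principal arguments of the ratios of consecutive grid values of $z_{j,s}$, or by $0$ if a grid value vanishes. Since $q_l\ge1/N$ on $B_l$, we have $|z_{j,s}'|\le m\ln N$. The computed value is therefore exact whenever $|z_{j,s}|\ge10^{-3}$ throughout $[0,1]$.

This condition holds at the root, so the first property in Lemma 3.2 is unchanged. All factors in (7) have modulus at most $1$. By (5), the condition thus holds for all of them at any $x$ with $\max_k\Phi_k(x)<0.999$. Hence the second property holds with $0.999$ in place of $1$. This changes the $3$ in (12) to at most $3.002$, and the final $36$ to at most $36.03$. We still have $36.03\ln2<25$.

We derandomize Lemma 3.1 by conditional expectations. With the other factors fixed, $\sum_x(2\cdot\mathbf 1_R(x)-1)G(x)$ is linear in the values $G_j(t)$. Its coefficients can be computed in $O(mN)$ operations, by one scan of $R$ and one sum-product pass over the tree. Set $G_j(t)=1$ when its coefficient is positive, and $G_j(t)=0$ otherwise. This does not decrease the sum. After doing so for $j=1,\dots,m$, the weight is the indicator of a lossless $L$, and we take $R'=R\cap L$. A further pass counts $\operatorname{cl}(R')$ for the comparison with the empty subrelation. ∎

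## Appendix B: Proofs for Section 6

*Proof of Theorem 6.1.* Let $Q=P_{\mathcal T}$ and $W=m(\mathcal J+2)/\beta$. In this proof, expectations and entropies are under $P$. For $t\in B_j$, define

$$\ell_j(t)=\Big\lceil\frac m\beta\log\frac1{q_j(t)}\Big\rceil .$$

For $x\in\operatorname{cl}(R)$, let $\Lambda_j(x)$ be the sum of $\ell_l(x_l)$ over the subtree of $j$. Then

$$\log\frac1{Q(x)}\le\frac\beta m\Lambda_1(x)\le\log\frac1{Q(x)}+\beta. \tag{15}$$

The variable $y=\log\frac1{NQ(x)}$ has mean $\mathcal J$. Its negative part has mean at most $\mathbb E2^{-y}\le1$, so $\mathbb E|y|\le\mathcal J+2$. By (15), the integer $\Lambda_1-\lfloor(m/\beta)\log N\rfloor$ has expected absolute value $O(W)$. Applying Lemma C.2 to one plus its absolute value, and adding one bit for the sign, gives $H(\Lambda_1)=O(\log W)$.

For $j\ge2$, the variable $\Lambda_j$ is determined by $\Omega_j^\downarrow$, and $\Lambda_1-\Lambda_j$ is determined by $\Omega_j^\uparrow$. Hence

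$$H(\Lambda_j\mid\Delta_j)=I(\Lambda_j;\Omega_j^\uparrow\mid\Delta_j)+H(\Lambda_j\mid\Omega_j^\uparrow)\le I_j+H(\Lambda_1).$$

For each value $s$ of $\Delta_j$, list the possible values of $\Lambda_j$ given $s$ as $F_j(s,1),F_j(s,2),\dots$, in order of nonincreasing conditional probability. Let $Z_j$ be the position of $\Lambda_j$ in its list. The value in position $z$ has conditional probability at most $1/z$, so $\mathbb E\log Z_j\le H(\Lambda_j\mid\Delta_j)$. Since $I_j\le W$, Lemma C.2 gives $H(Z_j)\le I_j+O(\log W)$.

Partition $R$ according to the label $(\Lambda_1,Z_2,\dots,Z_m)$. The bound on $H(p)$ follows by subadditivity of entropy.

Consider a part with label $(\lambda,z_2,\dots,z_m)$. Its tuples satisfy

$$\Lambda_1(x)=\lambda,\qquad\Lambda_j(x)=F_j(x[\Delta_j],z_j)\quad(j\ge2). \tag{16}$$

Substitute the right sides of (16) into the identities $\Lambda_j=\ell_j+\sum_c\Lambda_c$. This gives an equivalent system in which each equation involves a single bag. Thus (16) holds on the whole join of the part's projections.

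Each $F_j(s,\cdot)$ is injective, so the sets $\operatorname{cl}(R_k)$ are pairwise disjoint. If $\lambda_k$ is the value of $\Lambda_1$ on $R_k$, then (15) gives

$$\sum_k|\operatorname{cl}(R_k)|\,2^{-\beta\lambda_k/m}\le\sum_kQ(\operatorname{cl}(R_k))\le1.$$

By Jensen's inequality and (15) once more,

$$\sum_kp_k\log\frac{|\operatorname{cl}(R_k)|}{Np_k}\le\frac\beta m\,\mathbb E\Lambda_1-\log N\le\mathcal J+\beta.\qquad∎$$

**Example B.1.** Take $m\ge2$ singleton bags and an integer $T\ge2$. Let $R$ be the union of the boxes $\prod_j(\{k_j\}\times[n^{k_j}])$ over all nonnegative integer vectors with $\sum_jk_j=T$. There are $M=\binom{T+m-1}{m-1}$ boxes, each of size $n^T$. We have

$$\log M=(m-1)\log T+O_m(1),\qquad\mathcal J\le m\log(T+1)-\log M=\log T+O_m(1).$$

Fix $m$ and $T$, let $n\to\infty$, and consider partitions with bounded entropy and bounded average log-loss. By Markov's inequality, all but $o(N)$ tuples lie in parts with $p_k\ge1/\log n$ and $1+\rho(R_k)\le\log n$. There are at most $\log n$ such parts.

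For large $n$, none of them has $N/\log^2n$ or more tuples in each of two different boxes. Otherwise its join would have at least $n^{T+1}/(\log n)^{2m}>N\log n$ tuples. So the part of a random tuple determines its box with error probability $o(1)$. Fano's inequality [6] then gives

$$H(p)\ge\log M-o(1)\ge(m-1)\mathcal J-O_m(1).$$

## Appendix C: Auxiliary Results

**Lemma C.1.** *For real $y$, positive $\theta$ and complex $r$, the following hold.*

- (a) $e^{-y}\varphi(y)\le c\,(e^{-y/2}-1)^2$, *with $c=2$ if $y\ge0$ and $c=9/2$ if $y<0$.*
- (b) $\sin y+1-e^y\le\varphi(y)$.
- (c) $e^{-y}(2-\varphi(\theta y))\ge1+\ln2-y-2\theta^2e^{-y}$.
- (d) $e^{y-y^2/2}\le1+y+y^2/2$.
- (e) $\operatorname{Arg}r\le\operatorname{Im}r+15|r-1|^2$.

Inequality (d) and its use in Section 5.1 are standard for self-normalized martingales [3].

*Proof.* (a) Put $u=|y|/2$. If $y\ge0$, then $\varphi(y)\le2u^2\le2(e^u-1)^2$, which is the claim. If $y<0$, we need $\varphi(2u)\le\frac92(1-e^{-u})^2$. For $u\ge\ln3$, the right side is at least $2$. For $u<\ln3$, we have $\cos u\le1-u^2/4\le1-\tanh^2(u/2)$. Integrating gives

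$$\sin u\le2\tanh(u/2)=\frac{2(1-e^{-u})}{1+e^{-u}}\le\tfrac32(1-e^{-u}),$$

and the claim follows from $\varphi(2u)=2\sin^2u$.

(b) For $y\ge0$, the left side is nonpositive. For $y=-u$ with $0\le u\le\pi/2$, it is at most $u-\sin u\le1-\cos u$. For $\pi/2\le u\le\pi$ it is at most $1\le\varphi(y)$, and for $u\ge\pi$ it is at most $2=\varphi(y)$.

(c) Let $\ell=\max\{0,1+\ln2-y\}$. By convexity, $\ell\le2e^{-y}$. We also have $\ell y^2\le8e^{-y}$. Indeed, this is immediate for $0\le y\le2$, and $\ell=0$ for $y>2$. For $y=-u<0$ it follows from $(2+u)u^2\le8e^u$. Therefore

$$2e^{-y}\big(1-\tfrac12\varphi(\theta y)\big)\ge\ell-\tfrac14\ell\theta^2y^2\ge1+\ln2-y-2\theta^2e^{-y}.$$

(d) For $y\ge0$, use $y-y^2/2\le\ln(1+y)$. For $y<0$, use $e^y\le1+y+y^2/2$.

(e) If $|r-1|\le1/2$, the power series of the principal logarithm gives $|\operatorname{Log}r-(r-1)|\le|r-1|^2$. Otherwise,

$$\operatorname{Arg}r-\operatorname{Im}r\le\pi+|r-1|\le(4\pi+2)|r-1|^2.\qquad∎$$

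**Lemma C.2.** *If $Z$ is a finitely supported positive integer random variable and $\mu=\mathbb E\log Z$, then $H(Z)\le\mu+1+\log(\mu+2)$.*

*Proof.* Let $s=1+1/(\mu+1)$, so that $\sum_{k\ge1}k^{-s}\le\mu+2$. The KL-divergence from the law of $Z$ to the distribution proportional to $k^{-s}$ is nonnegative. Hence $H(Z)\le s\mu+\log(\mu+2)$. ∎
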